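\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\End}{\hfill $\square$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tini}{{T_{\mathrm{ini}}}}
\newcommand{\Nc}{{N_{\mathrm c}}}
\newcommand{\Mh}{\widehat M}
\newcommand{\Ks}{K_{\mathrm s}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\rd}{\mathrm d}
\newcommand{\rp}{\mathrm p}
\newcommand{\rf}{\mathrm f}
\newcommand{\Az}{A_{\mathrm z}}
\newcommand{\Bz}{B_{\mathrm z}}
\DeclareMathOperator{\symm}{symm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\title{What Eigenvalue Flipping Identifies in Passivity-informed\\ Predictive Control, and When It Destabilizes}
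\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pan, Molodchyk, Itani, and Faulwasser keep their passivity-informed predictive controller convex under noise by flipping the negative eigenvalues of a data matrix and weighting them by $\lambda>0$. We ask which model of the plant this operation identifies. For data of full row rank, it is the passive model that minimizes a Fitzpatrick loss, a matrix version of geometric mean regression. The optimizer may depart from this model, and for fixed $\lambda$ it retains this freedom as the noise vanishes. For sufficiently rich offline data with small output noise, we derive sharp stability thresholds for $\lambda$ in two regimes. For fast-sampled strictly proper plants with positive definite port resistance and at least two free input moves, the threshold exceeds $5/3$. Arbitrarily small noise then destabilizes the loop at $\lambda=1$. For lossless plants, the threshold grows linearly with the horizon. A weight computed from the data restores exponential stability for small noise.
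\end{abstract}

\section{Introduction}

Data-driven predictive control predicts with linear combinations of recorded trajectories \cite{Willems2005,Coulson2019}. If the record is long and noisy, these combinations produce every input-output sequence. The regularizer then decides what the controller believes about the plant, and robust stability depends on how it is chosen \cite{Berberich2021,Dorfler2023}.

For squared-norm and projection-based regularizers, this belief is known explicitly. Kl\"adtke and Schulze Darup \cite{Kladtke2023} and Mattsson et al.\ \cite{Mattsson2024} show that such schemes use the least-squares predictor together with a slack variable. The slack makes the predictions optimistic. It is weighted by the inverse Gram matrix of the residuals, so it disappears with the noise if the weight and the record length are fixed. These results do not involve passivity, which identification methods typically impose as a constraint on a least-squares fit \cite{Shali2024,Moalemi2026}.

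Pan et al.\ \cite{Pan2026} propose a regularizer of a different kind. Their stage cost contains the supply rate $u^\top y$ of a plant sampled as in \cite{Stramigioli2005}. For exact data, passivity makes the reduced Hessian of the supply positive semidefinite \cite{Romer2019}, and they prove output convergence. For noisy data, they multiply each negative eigenvalue by $-\lambda$. They report good results for $\lambda=1$ and leave the closed-loop analysis open. Such eigenvalue flipping is a familiar device for modifying Hessians \cite[Sec.~3.4]{Nocedal2006}. Here it is also the only mechanism that ties the predictions to the data. We therefore ask which model it identifies, and how firmly it holds the controller to that model.

We make three contributions.
i) For data of full row rank, we show that flipping performs a passive regression and adds a slack weighted by the symmetric part of the fitted model. The regression is the only passive fit from second moments that commutes with all power-preserving changes of variables.
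ii) For sufficiently rich offline data and exact online measurements, we compute the limit of the controller as the noise vanishes. The limit is independent of the data, but it need not be the noise-free controller. We find its stability threshold in $\lambda$ for fast-sampled strictly proper plants with positive definite port resistance and at least two free moves, and for lossless plants with long horizons. In both regimes, $\lambda=1$ is unstable.
iii) In the same data setting, we give a choice of $\lambda$ that requires no knowledge of the noise level and is exponentially stabilizing for small noise.

The regression loss comes from Fitzpatrick's function \cite{Fitzpatrick1988}, whose form for linear maps is known \cite{Bauschke2007}. It is used for learning in \cite{Rakotomandimby2024}, where the monotone operator is fixed in advance. Here the operator is the unknown. Characterizing a regression by its invariances goes back to Samuelson's treatment of the scalar case \cite{Samuelson1942}.

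Section~\ref{sec:pre} recalls the controller. Section~\ref{sec:main} derives its implicit model and its closed-loop properties. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:con} states what remains open.

\section{Preliminaries}\label{sec:pre}

As in \cite{Pan2026}, the plant
\[
\dot x=Ax+Bu,\qquad y=Cx+Du
\]
has $n\ge1$ states and $m$ ports, and it is passive with storage $S(x)=\frac12x^\top Px$, $P\succeq0$. The input is held constant over periods of length $h$, and $y_k$ is the average output over the $k$th period. The sampled system $(A_\rd,B_\rd,C_\rd,D_\rd)$, with $A_\rd=e^{Ah}$, satisfies
\begin{equation}\label{eq:pass}
S_\rd(x_{k+1})-S_\rd(x_k)\le u_k^\top y_k,\qquad S_\rd\doteq S/h,
\end{equation}
see \cite{Stramigioli2005}. It is \emph{lossless} if equality always holds.

Let $N$ be the prediction horizon, $\Tini<N$ the initialization horizon, and $\Nc\doteq N-\Tini$ the number of free input moves. Put $d\doteq mN$. A \emph{plan} is a pair of stacked sequences $u,y\in\R^d$. Its cost is
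\[
J(u,y)\doteq u^\top y+\|y\|_{\bar Q}^2,\qquad \bar Q\doteq I_N\otimes Q .
\]
The set $\mathbb F$ consists of the plans with $(u_i,y_i)\in\mathbb U\times\mathbb Y$ for $0\le i<\Nc$ and $u_i=y_i=0$ for $\Nc\le i<N$.

\begin{assumption}\label{ass:plant}
The sampled system is controllable in $\Nc$ steps and observable in $\Tini$ steps, and $B_\rd$ has full column rank. Moreover, $Q\succ0$, and $\mathbb U,\mathbb Y$ are closed convex neighborhoods of the origin. \End
\end{assumption}

The response from the state $x$ is $y=\cO x+\cT u$, where $\cO$ is the observability matrix and $\cT$ the block Toeplitz matrix of Markov parameters. Write $\symm(K)\doteq(K+K^\top)/2$, or $\Ks$ for short. By \eqref{eq:pass},
\[
W\doteq\symm(\cT)\succeq0 .
\]
Inequality \eqref{eq:pass} also shows that $\ker P$ is $A_\rd$-invariant and lies in $\ker C_\rd$. Hence $P\succ0$. Then $\symm(D_\rd)\succeq B_\rd^\top PB_\rd/(2h)\succ0$, so $\cT$ is invertible and $W\neq0$.

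The \emph{window} $p_k$ collects the last $\Tini$ inputs and outputs. We assume throughout that it is measured exactly. It then lies in the space $\mathcal B$ of plant trajectories of length $\Tini$, and $x_k=\Xi p_k$ for a fixed matrix $\Xi$. Since $A_\rd$ is invertible, $\Xi\mathcal B=\R^n$.

The offline data are an input $u^\rd$ and the corresponding output corrupted by $\sigma e$. The sequence $e$ is fixed, and $\sigma>0$ is the noise level. Let $\mathcal H_L$ denote the Hankel matrix of depth $L\doteq\Tini+N$, and let $X$ collect the plant states at which its columns start.

\begin{assumption}[Rich data]\label{ass:data}
The matrix obtained by stacking $X$, $\mathcal H_L(u^\rd)$, and $\mathcal H_L(e)$ has full row rank. \End
\end{assumption}

If $u^\rd$ is persistently exciting of order $2L+n$, this holds for almost every $e$. Indeed, the minors are polynomials in $e$, and the rank is full for $e_k=u^\rd_{k+L}$ (padded with zeros) by \cite[Cor.~2]{Willems2005}.

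Split the Hankel matrices of the data into past and future rows $U_\rp,U_\rf,Y_\rp,Y_\rf$. Let $H_\rp$ stack $U_\rp$ and $Y_\rp$, let the columns of $N_\rp$ be an orthonormal basis of $\ker H_\rp$, and put
\[
g_0\doteq H_\rp^\dagger p,\qquad
Z\doteq\begin{bmatrix}U\\Y\end{bmatrix}\doteq\begin{bmatrix}U_\rf\\Y_\rf\end{bmatrix}N_\rp .
\]
Decompose $\Mh\doteq\symm(U^\top Y)=\Mh_+-\Mh_-$ into its positive and negative parts. The scheme of \cite[Sec.~III-C]{Pan2026} replaces $\Mh$ by $\Mh_++\lambda\Mh_-$ in the quadratic part of the cost. It thus solves the optimal control problem (OCP)
\begin{equation}\label{eq:ocp}
\begin{aligned}
\min_\eta\quad&J(u,y)+(1+\lambda)\,\eta^\top\Mh_-\eta\\
\text{s.t.}\quad&u=U_\rf g_0+U\eta,\quad y=Y_\rf g_0+Y\eta,\\
&(u,y)\in\mathbb F,
\end{aligned}
\end{equation}
and applies the first input. For $\sigma=0$ we have $\Mh_-=0$, and \eqref{eq:ocp} is the \emph{nominal} OCP
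\begin{equation}\label{eq:nom}
J^\star(x)\doteq\min\{J(u,y):(u,y)\in\mathbb F,\ y=\cO x+\cT u\}
\end{equation}
at $x=\Xi p$, whatever the value of $\lambda$.

\section{Implicit Model and Closed-Loop Behavior}\label{sec:main}

\subsection{Exact reformulation of the OCP}

For $K\in\R^{d\times d}$ with $\Ks\succeq0$, define
\begin{equation}\label{eq:pi}
\pi_K(r)\doteq\sup_{a\in\R^d}\ \big(a^\top r-a^\top\Ks a\big).
\end{equation}
This equals $v^\top\Ks v$ if $r=2\Ks v$, and $+\infty$ if $r\notin\im\Ks$. It vanishes only at $r=0$, and it equals $\frac14r^\top\Ks^{-1}r$ if $\Ks\succ0$. The number $\pi_K(y-Ku)$ is the Fitzpatrick gap \cite{Fitzpatrick1988,Bauschke2007}. It is the largest violation of $(u-u')^\top(y-Ku')\ge0$ over all $u'$.

\begin{theorem}[Implicit model]\label{thm:model}
Let $Z$ have full row rank. Among all matrices with $\Ks\succ0$, the loss
\begin{equation}\label{eq:loss}
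\tfrac14\big\|\Ks^{-1/2}(Y-KU)\big\|_F^2
\end{equation}
has a unique minimizer $K$. It is the only solution with $\Ks\succ0$ of the Riccati equation
\begin{equation}\label{eq:ric}
(Y-KU)(Y+K^\top U)^\top=0 .
\end{equation}
With $b\doteq(Y_\rf-KU_\rf)g_0$, OCP \eqref{eq:ocp} has the same optimal value and the same optimal plans as
\begin{equation}\label{eq:equiv}
\min_{(u,y)\in\mathbb F}\ J(u,y)+(1+\lambda)\,\pi_K(y-b-Ku).
\end{equation}
\end{theorem}

\begin{proof}
The form $\eta^\top\Mh\eta$ is the pullback of $u^\top y$ under the surjective map $Z$. Hence $\ker\Mh=\ker Z$, and the positive and negative spectral subspaces $\mathcal E_\pm$ of $\Mh$ have dimension $d$. The form vanishes on $\ker U$, so $U$ maps each of $\mathcal E_\pm$ bijectively onto $\R^d$.

Define $K$ and $K_-$ by $Y=KU$ on $\mathcal E_+$ and $Y=K_-U$ on $\mathcal E_-$. Then $\Ks\succ0$. For $\eta_\pm\in\mathcal E_\pm$,
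\[
0=2\eta_+^\top\Mh\eta_-=(U\eta_+)^\top(K_-+K^\top)U\eta_- ,
\]
so $K_-=-K^\top$. If $\eta_-$ is the component of $\eta$ in $\mathcal E_-$, then $(Y-KU)\eta=-2\Ks U\eta_-$. Therefore
\begin{equation}\label{eq:key}
\eta^\top\Mh_-\eta=(U\eta_-)^\top\Ks U\eta_-=\pi_K\big((Y-KU)\eta\big).
\end{equation}
In \eqref{eq:ocp} we have $(Y-KU)\eta=y-b-Ku$, and every plan is attained by some $\eta$. This proves the equivalence with \eqref{eq:equiv}.

Next, for any $K'$ with $\symm(K')\succ0$, put
\begin{align*}
G_+&\doteq\tfrac12\symm(K')^{-1/2}(Y+K'^\top U),\\
G_-&\doteq\tfrac12\symm(K')^{-1/2}(Y-K'U).
\end{align*}
Expanding gives $\Mh=G_+^\top G_+-G_-^\top G_-$. With the orthogonal projectors $\Pi_\pm$ onto $\mathcal E_\pm$, the loss of $K'$ is thus
\[
\|G_-\|_F^2=\tr\Mh_-+\|G_+\Pi_-\|_F^2+\|G_-\Pi_+\|_F^2 .
\]
The last two terms both vanish if and only if $K'=K$.

The rows of $Y-KU$ lie in $\mathcal E_-$ and those of $Y+K^\top U$ lie in $\mathcal E_+$, which gives \eqref{eq:ric}. Conversely, if $K'$ solves \eqref{eq:ric}, then $G_-G_+^\top=0$. Hence $G_-^\top G_-=\Mh_-$, so $K'$ has loss $\tr\Mh_-$ and equals $K$.
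\end{proof}

For $d=1$, equation \eqref{eq:ric} gives $K=\|Y\|/\|U\|$, the positive slope of geometric mean regression. In general, $K$ is a passive multi-step model that need not be causal. The next result singles it out without reference to a loss.

\begin{proposition}[Uniqueness]\label{pro:unique}
There is exactly one rule $\mathcal L$ with the following properties. It assigns to each $\Sigma\succ0$ in $\R^{2d\times2d}$ a $d$-dimensional space of pairs $(u,y)$ on which $u^\top y\ge0$. It satisfies $\mathcal L(\Phi\Sigma\Phi^\top)=\Phi\mathcal L(\Sigma)$ for every linear $\Phi$ that preserves $u^\top y$. This rule maps $ZZ^\top$ to the graph of $K$. \End
\end{proposition}

\begin{proof}
By \eqref{eq:ric}, the graph $Z\mathcal E_+$ of $K$ depends only on $ZZ^\top$. It transforms as required because $Z$ and $\Phi Z$ have the same $\Mh$.

For uniqueness, let $\Phi$ be $I$ on $Z\mathcal E_+$ and $-I$ on $Z\mathcal E_-$. Then $\Phi Z=Z(I-2\Pi_-)$, where $I-2\Pi_-$ is orthogonal and commutes with $\Mh$. Thus $\Phi$ preserves both $u^\top y$ and $\Sigma=ZZ^\top$, so it leaves $\mathcal L(\Sigma)$ invariant. It follows that $(I-\Phi)\mathcal L(\Sigma)\subseteq\mathcal L(\Sigma)\cap Z\mathcal E_-$. This intersection is zero, since $u^\top y$ is negative definite on $Z\mathcal E_-$. Hence $\mathcal L(\Sigma)\subseteq Z\mathcal E_+$, and the dimensions agree.
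\end{proof}

\begin{remark}[Noise is read as dissipation]
Suppose that $UU^\top=I$ and $Y=\cT U+\sigma E$, with $EU^\top=0$ and $EE^\top=I$. Substitution into \eqref{eq:ric} shows that
\[
K=\tfrac12(\cT-\cT^\top)+(W^2+\sigma^2I)^{1/2}.
\]
The skew part of $\cT$ is recovered exactly, and the symmetric part is enlarged. \End
\end{remark}

To see the effect of the slack, write $y=b+Ku+2\Ks^{1/2}s$. The objective of \eqref{eq:equiv} becomes
\begin{equation}\label{eq:square}
u^\top b+\|\Ks^{1/2}u+s\|^2+\lambda\|s\|^2+\|y\|_{\bar Q}^2 .
\end{equation}
If we drop $Q$ and all constraints, minimizing over $s$ leaves $u^\top b+\omega^{-1}u^\top\Ks u$, where
\[
\omega\doteq1+1/\lambda .
\]
The optimal input is then $\omega$ times the energy-optimal input of the fitted model. On that model it extracts the fraction $1-\lambda^{-2}$ of the extractable energy, which is zero for $\lambda=1$. The factor $\omega$ does not depend on the noise level.

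\subsection{The limit of vanishing noise}

Below, $c$ denotes positive constants independent of $\sigma$. The next lemma allows $W$ to be singular.

\begin{lemma}\label{lem:small}
Under Assumptions~\ref{ass:plant}--\ref{ass:data}, $Z$ has full row rank for every $\sigma>0$. For small $\sigma$ and all $p\in\mathcal B$,
\begin{gather*}
\|\Mh_-\|\le c\sigma,\quad c^{-1}\le\|\Mh_+\|\le c,\quad \Ks\succeq c^{-1}\sigma I,\\
\|K-\cT\|\le c\sigma,\qquad \|b-\cO\Xi p\|\le c\sigma\|p\| .
\end{gather*}
Moreover, each true plan $(u,\cO\Xi p+\cT u)$ is generated in \eqref{eq:ocp} by some $\eta$ with $\|\eta\|\le c(\|p\|+\|u\|)$. \End
\end{lemma}

\begin{proof}
\textit{Consequences of rich data.}
Let $E_\rp,E_\rf$ be the past and future rows of $\mathcal H_L(e)$. Then
\begin{equation}\label{eq:data}
Y_\rf=\cO\Xi H_\rp+\cT U_\rf+\sigma E',\quad
E'\doteq E_\rf-\cO\Xi\begin{bmatrix}0\\E_\rp\end{bmatrix}.
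\end{equation}
Hence $Y=\cT U+\sigma E$ with $E\doteq E'N_\rp$, and $U,E$ are bounded uniformly in $\sigma$.

Given $a,a'\in\R^d$, Assumption~\ref{ass:data} provides a vector $g$ that is annihilated by $X$, $U_\rp$, and $E_\rp$ and satisfies $U_\rf g=a$, $E_\rf g=a'$. It can be chosen linear in $(a,a')$ and independent of $\sigma$, and it lies in $\ker H_\rp$. Thus $\eta(a,a')\doteq N_\rp^\top g$ is a uniformly bounded right inverse of $\eta\mapsto(U\eta,E\eta)$. In particular, $Z$ has full row rank and $UU^\top\succeq c^{-1}I$.

Likewise, a window $p$ followed by a true plan is reproduced by some $g$ with $\mathcal H_L(e)g=0$ and $\|g\|\le c(\|p\|+\|u\|)$. The orthogonal decomposition $g=g_0+N_\rp\eta$ gives the last claim. Taking $u=0$ gives $\|g_0\|\le c\|p\|$.

\textit{Spectrum of $\Mh$.}
We have
\[
\Mh=M_0+\sigma\symm(U^\top E),\qquad M_0\doteq U^\top WU\succeq0 .
\]
The nonzero eigenvalues of $M_0$ are at least some $\mu_0>0$ independent of $\sigma$. This gives the bounds on $\|\Mh_\pm\|$. By Weyl's inequality, every eigenvalue of $\Mh$ is either $O(\sigma)$ or at least $\mu_0/2$. On the $d$-dimensional space of vectors $\eta=\eta(a,a)$ we have $\eta^\top\Mh\eta\ge\sigma\|a\|^2\ge c^{-1}\sigma\|\eta\|^2$. Hence all $d$ positive eigenvalues are at least $c^{-1}\sigma$.

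\textit{Bounds on the model.}
Inserting $\eta(0,a)$ into \eqref{eq:key} gives $\sigma^2a^\top\Ks^{-1}a\le c\sigma\|a\|^2$, which is the bound on $\Ks$.

We claim that $\|U\eta\|\ge c^{-1}\|\eta\|$ on $\mathcal E_+$. Otherwise there are unit vectors $\eta\in\mathcal E_+$ with $U\eta\to0$ along a sequence $\sigma\to0$. Then $\Mh\eta\to0$, so the component of $\eta$ that belongs to eigenvalues $\ge\mu_0/2$ tends to zero. The remainder $\eta'\in\mathcal E_+$ satisfies $\|\eta'\|\to1$, $U\eta'\to0$, and $\Mh\eta'=O(\sigma)$. Hence $M_0\eta'=O(\sigma)$, and
\[
\eta'^\top\Mh\eta'\le\|M_0\eta'\|^2/\mu_0+\sigma\|U\eta'\|\,\|E\eta'\|=o(\sigma).
\]
This contradicts the lower bound on the positive eigenvalues.

Since $(K-\cT)U=\sigma E$ on $\mathcal E_+$, the claim yields $\|K-\cT\|\le c\sigma$. Finally, \eqref{eq:data} gives $b-\cO\Xi p=((\cT-K)U_\rf+\sigma E')g_0$.
\end{proof}

The fitted model thus converges to the plant. Replacing it by the plant in \eqref{eq:equiv} gives
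\begin{equation}\label{eq:lim}
\min_{(u,y)\in\mathbb F}\ J(u,y)+(1+\lambda)\,\pi_{\cT}(y-\cO x-\cT u).
\end{equation}
This OCP contains no data, but it still allows any slack in $\im W$ at a finite price.

\begin{theorem}[Vanishing noise]\label{thm:limit}
Let Assumptions~\ref{ass:plant}--\ref{ass:data} hold, let $p\in\mathcal B$ and $x=\Xi p$, and let $\sigma\downarrow0$.

i) If $\lambda>0$ is fixed and \eqref{eq:lim} has a finite value, the optimal plan of \eqref{eq:ocp} converges to that of \eqref{eq:lim}.

ii) If $\lambda\to\infty$, $\lambda\|\Mh_-\|\to0$, and \eqref{eq:nom} is feasible, the optimal plan of \eqref{eq:ocp} converges to that of \eqref{eq:nom}.

All these plans are unique for small $\sigma$. \End
\end{theorem}

\begin{proof}
Since $K\to\cT$ and $\cT$ is invertible, the variables in \eqref{eq:square} obey $\|u\|\le c(\|y\|+\|s\|+\|b\|)$. Hence \eqref{eq:square} is strictly convex in $(u,s)$. Its sublevel sets are bounded, uniformly for small $\sigma$ and for $\lambda$ bounded away from zero. The same argument applies to \eqref{eq:lim} with $s\in\im W$ and to \eqref{eq:nom} with $s=0$. This gives existence and uniqueness.

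\textit{Upper bound.}
We insert the optimal plan of the limit problem into \eqref{eq:equiv}. In case i), write its slack as $2Wv$. By Lemma~\ref{lem:small}, $y-b-Ku=2\Ks v+\delta$ with $\delta=O(\sigma)$, and
\begin{align*}
\pi_K(2\Ks v+\delta)&=v^\top\Ks v+v^\top\delta+\tfrac14\delta^\top\Ks^{-1}\delta\\
&=v^\top Wv+O(\sigma).
\end{align*}
In case ii), the plan is a true one, so its penalty is at most $c(1+\lambda)\|\Mh_-\|\to0$. In both cases, the upper limit of the optimal values is at most the value of the limit problem. In particular, the optimal plans stay bounded.

\textit{Lower bound.}
By \eqref{eq:pi}, $\pi_K(r)$ is jointly lower semicontinuous in $(K,r)$. In case i), every cluster point of the optimal plans is therefore optimal for \eqref{eq:lim}. In case ii), $(1+\lambda)\pi_K$ stays bounded, so a cluster point has zero slack. It is then optimal for \eqref{eq:nom}, since $\pi_K\ge0$.
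\end{proof}

\subsection{Stability thresholds for a fixed weight}

For $\mathbb U=\mathbb Y=\R^m$, problems \eqref{eq:lim} and \eqref{eq:nom} have finite values for all $x$, and their first inputs are linear feedbacks $F_\lambda x$ and $F_\infty x$. Put $A_\lambda\doteq A_\rd+B_\rd F_\lambda$, and let $\varrho$ denote the spectral radius.

\begin{corollary}\label{cor:transfer}
Let Assumptions~\ref{ass:plant}--\ref{ass:data} hold and fix $\lambda>0$. For all sufficiently small $\sigma>0$, the origin of the loop closed by \eqref{eq:ocp} is locally exponentially stable if $\varrho(A_\lambda)<1$, and it is unstable if $\varrho(A_\lambda)>1$. \End
\end{corollary}

\begin{proof}
Without $\mathbb U$ and $\mathbb Y$, the optimal plan is linear in $p$. Near $p=0$ it satisfies these constraints, so the closed loop is locally a linear map on $\mathcal B$. By Theorem~\ref{thm:limit}, this map converges to a map $\mathcal A$ with $\Xi\mathcal A=A_\lambda\Xi$. On $\mathcal B\cap\ker\Xi$, the map $\mathcal A$ shifts zeros into the window and is nilpotent. Hence $\varrho(\mathcal A)=\varrho(A_\lambda)$, and the claim follows from the continuity of $\varrho$.
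\end{proof}

The admissible range of $\sigma$ depends on $h$, $N$, and the data. In the next two theorems, the noise is therefore taken small after $h$ and $N$ have been fixed.

We first consider $D=0$. Passivity then gives $PB=C^\top$ and $\symm(PA)\preceq0$. Define
\[
\beta\doteq CB\succ0,\quad G\doteq-\beta^{-1}CAB\beta^{-1},\quad R\doteq\symm(G).
\]
We call $R\succeq0$ the \emph{port resistance}. For a voltage-driven coil, it is the series resistance. If $R\succ0$, let $q_1,\dots,q_m$ be the eigenvalues of $R^{-1}Q$, and define $a_j>0$ and $\zeta_j$ by
\[
\cosh a_j=\frac{4+3\omega q_j}{2+3\omega q_j},\qquad
\zeta_j\doteq\frac{\sinh((\Nc-1)a_j)}{\sinh(\Nc a_j)} .
\]

\begin{theorem}[Fast sampling]\label{thm:fast}
Let $D=0$, $R\succ0$, and $\Nc\ge2$. Fix $N$, $\Tini$, $Q$, and $\lambda$, and let Assumption~\ref{ass:plant} hold for all small $h$. As $h\downarrow0$, $m$ eigenvalues of $A_\lambda$ converge to
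\begin{equation}\label{eq:poles}
1-\omega(1+\zeta_j),\qquad j=1,\dots,m,
\end{equation}
and the other $n-m$ lie in the open unit disk for small $h$. The equation $\omega(1+\max_j\zeta_j)=2$ has a unique solution $\lambda^\star>0$, and
\[
5/3<\lambda^\star<2\Nc-1 .
\]
For all sufficiently small $h$, we have $\varrho(A_\lambda)>1$ if $\lambda<\lambda^\star$ and $\varrho(A_\lambda)<1$ if $\lambda>\lambda^\star$. \End
\end{theorem}

\begin{proof}
A change of port variables $u=Tu'$, $y'=T^\top y$ leaves $A_\lambda$ unchanged and acts on $R$ and $Q$ by the same congruence. We may thus assume $R=I$ and $Q=\diag(q_j)$. Let $\Pi\doteq I-B\beta^{-1}C$ be the projector onto $\ker C$ along $\im B$, and put
\[
\chi\doteq Cx,\qquad\xi\doteq\Pi x,\qquad\varepsilon\doteq\beta^{-1}CA\xi .
\]
Note that $\beta^{-1}CAx=\varepsilon-G\chi$.

\textit{Expansion of the cost.}
Write the slack in \eqref{eq:lim} as $2Wv$. Then $y=\cO x+\cT(u+v)+\cT^\top v$, and the objective is
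\[
u^\top\cO x+\|u+v\|_W^2+\lambda\|v\|_W^2+\|y\|_{\bar Q}^2 .
\]
View $u$ and $v$ as step functions on $[0,N]$. The $i$th blocks of $\cO x$ and $\cT u$ are the averages over $[i,i+1]$ of
\[
Ce^{Aht}x\qquad\text{and}\qquad h\int_0^tCe^{Ah(t-\tau)}Bu(\tau)\,\rd\tau .
\]
As new variables, take the continuous piecewise affine functions $z,w$ with $\dot z=h\beta u$, $\dot w=h\beta v$, and $z(N)=w(N)=0$. Let $z_i,w_i$ be their nodal values and $\bar z_i\doteq(z_i+z_{i+1})/2$. Expanding the exponentials and integrating by parts gives
\begin{align*}
u^\top\cO x&=-\tfrac1hz_0^\top\beta^{-1}\chi-\textstyle\int_0^Nz^\top(\varepsilon-G\chi)\,\rd t+O(h),\\
\|v\|_W^2&=\tfrac1{2h}\|w_0\|_{\beta^{-1}}^2+\textstyle\int_0^Nw^\top G(w-w_0)\,\rd t+O(h),\\
y_i&=\chi-z_0-w_0+\bar z_i+O(h),
\end{align*}
and likewise for $\|u+v\|_W^2$. Here $O(h)$ bounds the coefficients of a polynomial in the nodal values. Up to a constant, the objective is $h^{-1}\varphi+\psi+O(h)$, where $\psi$ is a quadratic polynomial independent of $h$ and
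\[
2\varphi=\|z_0+w_0-\chi\|_{\beta^{-1}}^2+\lambda\|w_0+\chi/\lambda\|_{\beta^{-1}}^2 .
\]
Thus $\varphi=0$ means $z_0=\omega\chi$ and $w_0=-\chi/\lambda$. On this affine set, the terms in $G\chi$ cancel and
\[
\psi=\int_0^N\!\big(\|z+w\|^2+\lambda\|w\|^2-z^\top\varepsilon\big)\rd t+\sum_i\|\bar z_i\|_Q^2 .
\]

\textit{Expansion of the terminal constraint.}
The constraint on $u$ says that $z=0$ on $[\Nc,N]$. On this interval, $y_i$ is the average over $[i,i+1]$ of $\chi-z_0-w_0+h\beta f(t)+O(h^2)$, where
\begin{align*}
f(t)={}&t(\varepsilon-G\chi)-G\textstyle\int_0^t(z+w-z_0-w_0)\,\rd\tau\\
&+G^\top\textstyle\int_t^Nw\,\rd\tau .
\end{align*}
Write the constraint on $y$ as $y_\Nc=0$ and $(y_i-y_{i-1})/h=0$ for $\Nc<i<N$. Up to $O(h)$, these equations are $z_0+w_0=\chi$ and $\beta\int\Lambda_i\dot f\,\rd t=0$, where $\Lambda_i$ is the hat function supported on $[i-1,i+1]$. Given the first equation, the others read
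\begin{equation}\label{eq:hat}
\textstyle\int\Lambda_i(t)\,(\varepsilon-2w(t))\,\rd t=0,\qquad\Nc<i<N.
\end{equation}
The limiting system has full row rank. It can be solved for $w_0$ and the $w_i$ with $\Nc<i<N$, because the Gram matrix of the $\Lambda_i$ is invertible.

\textit{Passage to the limit.}
The function $\psi$ is strictly convex on $\{\varphi=0\}$. By Finsler's lemma, the objective is therefore coercive uniformly for small $h$. By the rank property, each point that satisfies $\varphi=0$ and \eqref{eq:hat} lies within $O(h)$ of a feasible point, at which $h^{-1}\varphi=O(h)$. Consequently, the minimizers are bounded, and their cluster points minimize $\psi$ subject to $\varphi=0$ and \eqref{eq:hat}. This problem has a unique solution, so the minimizers converge to it.

\textit{Solution of the limit problem.}
For given $z$, minimize over all $w\in L^2$ that satisfy \eqref{eq:hat}. On $[0,\Nc]$ we obtain $w=-z/(1+\lambda)$. On $[\Nc,N]$ we obtain a combination of the $\Lambda_i$ that does not depend on $z$. Both pieces vanish at $\Nc$, and $w_0=-\chi/\lambda$, so this $w$ is admissible. It remains to minimize
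\[
\int_0^{\Nc}\big(\omega^{-1}\|z\|^2-z^\top\varepsilon\big)\rd t+\sum_{i<\Nc}\|\bar z_i\|_Q^2
\]
subject to $z_0=\omega\chi$ and $z_\Nc=0$. The ports decouple. Omitting the index $j$, the optimality conditions are
\[
(2+3\omega q)(z_{i-1}+z_{i+1})+(8+6\omega q)z_i=6\omega\varepsilon
\]
for $0<i<\Nc$. With $\phi_i\doteq(-1)^i\sinh((\Nc-i)a)/\sinh(\Nc a)$, their solution is
\[
z_i=\phi_i\,\omega\chi+(1-\phi_i-\phi_{\Nc-i})\frac{\omega\varepsilon}{2(1+\omega q)} .
\]
Since $\phi_1=-\zeta$ and $|\phi_{\Nc-1}|\le\zeta$, we get $z_1-z_0=-\omega(1+\zeta)(\chi-\theta\varepsilon)$ with
\[
\theta\doteq\frac{1-\phi_{\Nc-1}/(1+\zeta)}{2(1+\omega q)}\in(0,1).
\]
Put $\Omega\doteq\diag(\omega(1+\zeta_j))$ and $\Theta\doteq\diag(\theta_j)$. As $h\beta u_0=z_1-z_0$, we have shown that
\[
hF_\lambda x\to\bar Fx\doteq-\beta^{-1}\Omega(\chi-\Theta\varepsilon).
\]

\textit{Closed-loop eigenvalues.}
Using $B_\rd=hB+\frac{h^2}2AB+O(h^3)$ and $\Pi B=0$, the closed loop is
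\begin{align*}
\chi^+&=\chi-\Omega(\chi-\Theta\varepsilon)+o(1)\|x\|,\\
\xi^+&=\xi+h\Pi A(I+\tfrac12B\bar F)x+o(h)\|x\| .
\end{align*}
Its limit is block triangular, which gives \eqref{eq:poles}. Divide the second block row of $(1+h\nu)I-A_\lambda$ by $h$ and take a Schur complement. Since $\bar Fx=0$ for $\chi=\Theta\varepsilon$, we obtain
\[
h^{m-n}\det((1+h\nu)I-A_\lambda)\to\det\Omega\,\det(\nu I-\bar A)
\]
locally uniformly in $\nu$, where $\bar A\xi\doteq\Pi A(\xi+B\beta^{-1}\Theta\varepsilon)$ on $\ker C$. The other $n-m$ eigenvalues are thus $1+h\nu+o(h)$, with $\nu$ an eigenvalue of $\bar A$.

We show that $\bar A$ is Hurwitz. Along $\dot\xi=\bar A\xi$, put $\chi=\Theta\varepsilon$ and $x=\xi+B\beta^{-1}\chi$. Since $\xi^\top PB=0$,
\begin{align*}
\tfrac{\rd}{\rd t}S(\xi)&=\xi^\top PAx=x^\top PAx-\chi^\top(\varepsilon-G\chi)\\
&\le-\varepsilon^\top\Theta(I-\Theta)\varepsilon .
\end{align*}
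If $\varepsilon\equiv0$, then $\dot\xi=A\xi$ and $C\xi\equiv0$, so $\xi=0$ by observability. LaSalle's principle gives the claim.

\textit{The threshold.}
The number $\zeta_j$ decreases in $a_j$ and thus increases in $\omega q_j$. It also increases in $\Nc$, and $1<\cosh a_j<2$. Hence
\[
\tfrac14<(2\cosh a_j)^{-1}\le\zeta_j<1-1/\Nc .
\]
So $\omega(1+\max_j\zeta_j)$ decreases strictly in $\lambda$, from $+\infty$ to a value below $2$. At the crossing, $\lambda^\star=(1+\zeta)/(1-\zeta)$ with $\zeta=\max_j\zeta_j$, which gives the stated bounds. The numbers \eqref{eq:poles} all lie in $(-1,1)$ if $\lambda>\lambda^\star$, and one is below $-1$ if $\lambda<\lambda^\star$.
\end{proof}

Since $\coth^2(a_j/2)=3(1+\omega q_j)$, the threshold converges as $\Nc\to\infty$ to the positive root of
\begin{equation}\label{eq:cubic}
\lambda(\lambda^2-3)=3(1+\lambda)\max\nolimits_jq_j .
\end{equation}
For small $Q$ this root approaches $\sqrt3$, whatever the plant. It corresponds to $-\zeta=\sqrt3-2$, one of the classical limiting sampling zeros \cite{Astrom1984}.

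We now turn to lossless plants, for which no fixed weight works for all horizons. Choose state coordinates with $S_\rd(x)=\frac12\|x\|^2$. Then $A_\rd$ and the zero dynamics
\[
\Az\doteq A_\rd-B_\rd D_\rd^{-1}C_\rd
\]
are orthogonal, because the supply vanishes for $u=0$ and for $y=0$. Let $\Pi_\mu$ be the spectral projectors of $\Az$. Let $\kappa$ be the largest real part of an eigenvalue of
\begin{equation}\label{eq:kappa}
\textstyle\sum_\mu\Pi_\mu(I-\Az^\top A_\rd)\Pi_\mu .
\end{equation}

\begin{theorem}[Lossless plants]\label{thm:lossless}
Let the plant be lossless, let Assumption~\ref{ass:plant} hold, and fix $h$, $\Tini$, and $Q$. Then $0<\kappa\le2$, and the following statements hold.

i) For each fixed $\lambda>0$, $\varrho(A_\lambda)>1$ for all large $\Nc$.

ii) As $\lambda\to\infty$ and $\Nc\to\infty$,
\[
\varrho(A_\lambda)=1-\frac1\Nc+\frac\kappa\lambda+o\Big(\frac1\Nc+\frac1\lambda\Big).
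\]
The stability threshold is thus asymptotic to $\kappa\Nc$. \End
\end{theorem}

\begin{proof}
The matrix \eqref{eq:kappa} has norm at most $2$ and trace $\frac12\|\Az-A_\rd\|_F^2>0$. Hence $0<\kappa\le2$.

Equality in \eqref{eq:pass} gives $C_\rd=B_\rd^\top A_\rd$. The state reached from rest is then $A_\rd^N\cO^\top u$, so $W=\frac12\cO\cO^\top$. The slacks of finite cost in \eqref{eq:lim} are thus the vectors $\cO(\hat x-x)$, with $\pi_{\cT}=\frac12\|\hat x-x\|^2$. In other words, a plan is a true trajectory from a fictitious state $\hat x$. The terminal constraint says that it reaches zero at time $\Nc$, so its supply is $-\frac12\|\hat x\|^2$.

Parameterize this trajectory by its output. It obeys $\hat x_{i+1}=\Az\hat x_i+\Bz y_i$ with $\Bz\doteq B_\rd D_\rd^{-1}$. Put
\[
\Gamma\doteq\Bz Q^{-1}\Bz^\top,\qquad\mathcal G\doteq\textstyle\sum_{i=1}^{\Nc}\Az^{-i}\Gamma\Az^i\succ0 .
\]
The least output cost of reaching zero is $\hat x^\top\mathcal G^{-1}\hat x$, attained with $\Bz y_0=-\Gamma\Az\mathcal G^{-1}\hat x$. Minimizing
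\[
\hat x^\top\mathcal G^{-1}\hat x-\tfrac12\|\hat x\|^2+\tfrac{1+\lambda}2\|\hat x-x\|^2
\]
gives $\hat x=\omega(I+\frac2\lambda\mathcal G^{-1})^{-1}x$. Therefore
\begin{equation}\label{eq:Aloss}
A_\lambda=A_\rd+\omega(\Az-A_\rd-\Gamma\Az\mathcal G^{-1})(I+\tfrac2\lambda\mathcal G^{-1})^{-1}.
\end{equation}
Summing geometric series shows that $\mathcal G=\Nc\bar\Gamma+O(1)$ with $\bar\Gamma\doteq\sum_\mu\Pi_\mu\Gamma\Pi_\mu$. The Hautus test for the controllable pair $(\Az,\Bz)$ gives $\bar\Gamma\succ0$.

For fixed $\lambda$, \eqref{eq:Aloss} converges to $\tilde A\doteq\omega\Az-(\omega-1)A_\rd$, and
\[
\|\tilde Ax\|^2=\|x\|^2+\omega(\omega-1)\|(\Az-A_\rd)x\|^2 .
\]
Thus $|\det\tilde A|>1$, which proves i).

For ii), put $\epsilon\doteq1/\Nc+1/\lambda$. Then
\[
A_\lambda=\Az+\tfrac1\lambda(\Az-A_\rd)-\tfrac1\Nc\Gamma\Az\bar\Gamma^{-1}+O(\epsilon^2).
\]
To first order, a semisimple eigenvalue $\mu$ moves by the eigenvalues of the perturbation compressed to $\im\Pi_\mu$ \cite[Ch.~II]{Kato1976}. Since $\bar\Gamma$ commutes with $\Pi_\mu$, we have $\Pi_\mu\Gamma\Az\bar\Gamma^{-1}\Pi_\mu=\mu\Pi_\mu$. The eigenvalues of $A_\lambda$ are therefore $\mu(1-1/\Nc+\nu/\lambda)+o(\epsilon)$, where $\nu$ runs over the eigenvalues of \eqref{eq:kappa} on $\im\Pi_\mu$. Taking moduli proves ii).
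\end{proof}

\subsection{A stabilizing weight computed from the data}

Theorem~\ref{thm:limit}~ii) suggests letting the spectrum of $\Mh$ set the weight. We propose
\begin{equation}\label{eq:weight}
\lambda\doteq\big(\|\Mh_+\|/\|\Mh_-\|\big)^{1/2}.
\end{equation}
The OCP stays convex, and no further decomposition is needed. Let $\mathbb X$ be the set of states at which \eqref{eq:nom} is feasible. As in \cite{Pan2026}, we use the rotated value $V\doteq J^\star+S_\rd$, with $V=\infty$ outside $\mathbb X$.

\begin{theorem}[Stability under small noise]\label{thm:repair}
Let Assumptions~\ref{ass:plant}--\ref{ass:data} hold, and close the loop by \eqref{eq:ocp} with the weight \eqref{eq:weight}. Suppose that $\{V\le\alpha\}$ lies in the interior of $\mathbb X$. Let $\mathbb P\subset\mathcal B$ be a compact set with $V(\Xi p)\le\alpha$ for all $p\in\mathbb P$. For all sufficiently small $\sigma>0$, the origin is locally exponentially stable and attracts every window in $\mathbb P$. If $\mathbb U=\mathbb Y=\R^m$, it is globally exponentially stable. \End
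\end{theorem}

\begin{proof}
\textit{Nominal loop.}
Let $\mathbf u_k$ be the optimal input sequence of \eqref{eq:nom} at time $k$, and let $\mathcal S$ shift a sequence and append a zero. By the terminal constraint, $\mathcal S\mathbf u_k$ is feasible at time $k+1$. The nominal cost is strongly convex in $u$, since $W+\cT^\top\bar Q\cT\succeq\gamma I$ for some $\gamma>0$. Together with \eqref{eq:pass}, this sharpens the estimate of \cite[Thm.~1]{Pan2026} to
\[
V(x_{k+1})-V(x_k)\le-\|y_k\|_Q^2-\gamma\|\mathbf u_{k+1}-\mathcal S\mathbf u_k\|^2 .
\]
As $V\ge0$, both terms on the right tend to zero. Since $\mathcal S$ is nilpotent, $\mathbf u_k\to0$, and hence $p_k\to0$. In particular, $\varrho(A_\infty)<1$. Nominal trajectories from $\mathbb P$ stay in $\{V\le\alpha\}$.

\textit{Local stability.}
By Lemma~\ref{lem:small}, the weight \eqref{eq:weight} satisfies $\lambda\to\infty$ and $\lambda\|\Mh_-\|\to0$. We argue as in Corollary~\ref{cor:transfer}, using Theorem~\ref{thm:limit}~ii). Without $\mathbb U$ and $\mathbb Y$, the linear maps from windows to plans converge, and the closed-loop maps converge to a Schur stable map. This proves the global claim. For small $\sigma$, the closed-loop maps also share a quadratic Lyapunov function. On a small sublevel set $\mathbb P_0$ of it, the constraints are inactive. Thus $\mathbb P_0$ is a region of exponential stability independent of $\sigma$.

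\textit{Attraction of $\mathbb P$.}
By \eqref{eq:pass}, $J(u,\cO x+\cT u)+S_\rd(x)$ is a nonnegative quadratic form in $(x,u)$. Hence $V$ is convex, and $J^\star$ is continuous on the interior of $\mathbb X$. Theorem~\ref{thm:limit}~ii) therefore extends to windows $p^\sigma\to p$ with $\Xi p$ in that interior. It suffices to use the nominal plans at $\Xi p^\sigma$ in the upper bound, since they are bounded and their costs converge to $J^\star(\Xi p)$.

Suppose that windows $p^\sigma\in\mathbb P$ are not attracted along a sequence $\sigma\to0$. We may assume $p^\sigma\to p\in\mathbb P$. By induction on $k$, the $k$th closed-loop window from $p^\sigma$ converges to the $k$th nominal window from $p$. For large $k$, the latter is interior to $\mathbb P_0$, a contradiction.
\end{proof}

The applied inputs always lie in $\mathbb U$. The output constraints act on the predictions, and we do not claim that the plant satisfies them exactly.

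\section{Examples}\label{sec:ex}

Both examples are evaluated from the formulas above and involve no simulation.

\subsection{Braking a Mass}

Take $\dot x=u$, $y=x$, $h=1$, and $\Tini=1$. Then $A_\rd=B_\rd=C_\rd=1$ and $D_\rd=\frac12$, so $\Az=-1$, $\mathcal G=4\Nc/Q$, and $\kappa=2$. Formula \eqref{eq:Aloss} becomes
\[
A_\lambda=1-\frac{2(2\Nc-1)(1+\lambda)}{2\Nc\lambda+Q}.
\]
Hence $|A_\lambda|<1$ if and only if $\lambda>2\Nc-1-Q$.

Let $\Nc=10$ and $Q=\lambda=1$. With exact data, the closed-loop pole is $-1+1/\Nc=-0.9$. With rich noisy data, a closed-loop pole tends to $-55/21\approx-2.62$ as $\sigma\downarrow0$. Near the origin, the kinetic energy then grows almost sevenfold per step. With the weight \eqref{eq:weight}, the pole tends to $-0.9$.

\subsection{A DC Motor}

Consider the motor of \cite[Sec.~IV]{Pan2026} with both ports actuated. Its port resistance is $R=\diag(0.06,\,0.008)$. The weight $Q=\diag(0.8,\,5)\cdot10^{-4}$ used there gives $\max_jq_j=1/16$. For $N=400$, equation \eqref{eq:cubic} is accurate to the digits shown and yields $\lambda^\star\approx1.81$. At $\lambda=1$, the limits \eqref{eq:poles} are approximately $-1.54$ and $-1.59$.

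This does not contradict the experiment in \cite{Pan2026}, which lies outside our hypotheses. It actuates one port, its $599$ data columns are too few for Assumption~\ref{ass:data}, and its sampling period of $50$\,ms far exceeds the electrical time constant of about $0.8$\,ms.

\section{Conclusions}\label{sec:con}

For data of full row rank, eigenvalue flipping fits a canonical passive model. With rich data, this model converges to the plant as the noise vanishes. For a fixed weight, however, the optimizer can still count on energy drawn from the slack, and it overreacts. We determined the resulting stability thresholds for fast-sampled strictly proper plants with resistive ports and for lossless plants with long horizons. A weight read from the spectrum of the data matrix restores stability for small noise. Rank-deficient records, noisy online measurements, and explicit bounds on the admissible noise level remain open.

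\end{document}
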